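\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Identification of graph statistics from one node\\ in networks of nonlinear scalar units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which properties of a large network can be learned from a noisy sensor at one arbitrary node, when the number of measurements may not grow with the network. We consider connected undirected graphs of bounded degree that carry identical, known, diffusively coupled scalar units: either polynomial units with a stable equilibrium, or sine-coupled oscillators with a trigonometric polynomial vector field. The units are repeatedly reset to independent random states. The sensor reads the phase of one unit and may wait for synchronization. Near an equilibrium, its noise is a relative error on the state.

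Suppose that the edges have a common known weight. If the vector field of the units is not affine, then every Benjamini--Schramm continuous graph parameter can be estimated from a number of readings that is independent of the network size. This covers the degree distribution, all motif densities and the Laplacian spectral density. On graphs with a uniform spectral gap, no other bounded parameter can be estimated. Moreover, the exact mean response determines the graph up to isomorphism. If the vector field is affine, a continuous parameter can be estimated only when it is asymptotically constant. For non-affine units on weighted graphs, each spectral moment is estimated within $\varepsilon$ from $\varepsilon^{-O(1)}$ readings, and the spectral density from $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ readings. The last bound is optimal up to the logarithm when the degree bound is at least three.
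\end{abstract}

\section{Introduction}

Inferring a network from its dynamics usually requires access to most of its nodes \cite{Timme}. Mauroy and Hendrickx \cite{MH} proposed to measure very few nodes and to ask only for global information. For identical, diffusively coupled units, they showed that the eigenvalues of the collective dynamics determine the Laplacian spectrum; see \cite{GM} for more general couplings. In a large network these eigenvalues cannot be resolved one by one. They therefore estimated spectral moments, such as the mean degree, by a heuristic based on a few measured eigenvalues. Their simulations suggest that one node suffices, even when it is not representative. This leaves open whether any method can have an accuracy guarantee that does not deteriorate with the size of the network, and which quantities it could recover.

Earlier work does not settle this question. For linear dynamics there are exact obstructions, known from the study of random walks observed at one vertex \cite{BL,Bat}. Nonlinearity is known to improve observability and identifiability \cite{Joly,AS,VH,Vanelli,AVHM}, but these results concern exact data and assume a known graph or known excitations. Size-independent guarantees do exist in graph parameter testing \cite{Elek,Lovasz}, in particular for the spectral density \cite{CKSV}. They require the inspection of neighborhoods of uniformly random vertices, which a fixed sensor cannot do.

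We show that nonlinear dynamics can perform this sampling. Instead of the Koopman eigenvalues, we measure the \emph{asymptotic phase} of the network. For units that converge to an equilibrium, this amounts to measuring the dominant Koopman mode. Linear units forget their initial differences without any effect on this quantity. Nonlinear units shift it slightly each time that a difference across an edge relaxes. The total shift is an average over the whole graph, and after synchronization every node displays it.

The main result concerns two families of scalar units on connected undirected graphs with bounded degrees and a common known edge weight. For \emph{every} non-affine unit in these families, readings at one arbitrary node after random resets recover every parameter that can be estimated by sampling neighborhoods (Theorem~\ref{th:main}). No genericity or observability assumption is needed. The converse holds on graphs with a uniform spectral gap, and the conclusion fails for affine units. For the spectral moments and spectral density of weighted graphs, we also bound the number of readings (Theorem~\ref{th:spec}). It is the number of readings that is independent of the size. The waiting time before a reading is a synchronization time, and depends on the graph.

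The closest precedent for the mechanism is due to T\"onjes and Blasius \cite{TB}. They expressed the second-order frequency shift of detuned phase oscillators through the Laplacian, and noted that $n(n+1)/2$ prescribed detunings recover its Green's function. The first-order response of the collective phase is studied in \cite{Kori}. Our proof continues the full nonlinear response in complex time, up to a singularity of the isolated unit, and reads subgraph counts from its monodromy. Complex singularities were used by Fefferman \cite{Fefferman} to reconstruct feedforward neural networks, and isolating subgraphs by random colors is the idea of color coding \cite{AYZ}.

Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:spec} treats the spectrum and Section~\ref{sec:local} treats general parameters. Impossibility results are given in Section~\ref{sec:imposs} and perspectives in Section~\ref{sec:conclu}.

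\section{Problem statement}\label{sec:problem}

\subsection{Networks and measurements}

All networks $\G$ are connected undirected graphs with $n\ge2$ vertices, weights $W_{ij}=W_{ji}\ge0$ and Laplacian matrix $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The spectral density is $\frac1n\sum_i\delta_{\lambda_i}$, and its moments are $\mathcal M_j(L)=\frac1n\tr(L^j)$. For $u\in\mathbb C^n$ we write $\|u\|=\max_i|u_i|$ and $\av{u}=\frac1n\sum_iu_i$. The dynamics is
\begin{equation}\label{dyn}
\dot x_i=F(x_i)+\sum_jW_{ij}\,h(x_j-x_i),
\end{equation}
where $F$ and $h$ are known and are of one of two types.
\begin{itemize}
\item[(E)] \textbf{Stable equilibrium.} $h(x)=x$, and $F$ is a real polynomial with $F(0)=0$ and $\mu=F'(0)<0$. We set $d=\deg F-1$.
\item[(O)] \textbf{Oscillators.} $h(x)=\sin x$, and $F$ is a positive real trigonometric polynomial. We set $d=\deg F$.
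\end{itemize}
In both cases, $d=0$ exactly when $F$ is affine.

Fix a reference solution $\gamma$ of $\gamma'=F(\gamma)$. In case (O) it is any real solution. In case (E) it is $\gamma(t)=\psi(x_0e^{\mu t})$, where $\psi(x)=x+O(x^2)$ is the analytic linearizing map at $0$ and $x_0>0$ is small. The \emph{phase} $\theta_i$ of a unit is defined by $x_i=\gamma(\theta_i)$, and its \emph{lag} is $u_i(t)=\theta_i(t)-t$. Then \eqref{dyn} becomes
\begin{equation}\label{phase}
\dot\theta_i=1+\sum_jW_{ij}\Gamma(\theta_i,\theta_j),\qquad
\Gamma(z,z')=\frac{h(\gamma(z')-\gamma(z))}{\gamma'(z)} .
\end{equation}
Lemma~\ref{lem:phase} provides $\rho>0$, independent of the graph, such that all lags converge to a common limit whenever $\|\theta(0)\|<\rho$. This limit is the asymptotic phase $\Theta(\theta(0))$. In case (E) we have $x_i(t)\sim x_0e^{\mu\Theta}e^{\mu t}$, so that $x_0e^{\mu\Theta}$ is the dominant Koopman mode.

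In an \emph{experiment}, we choose a probability law $\nu$ on $(-\rho,\rho)$, and the initial phases are drawn independently from $\nu$. They are not observed. A \emph{reading} at time $t\in[0,\infty]$ returns the lag $u_o(t)$ of the measured node $o$, plus an independent centered Gaussian error of fixed positive variance. Here $u_o(\infty)=\Theta$. The \emph{mean response} is $R_\G(\nu)=\E\,\Theta$.

Let $f$ be a graph parameter and $\mathcal C$ a class of graphs. We say that $N$ readings \emph{estimate $f$ within $\varepsilon$} on $\mathcal C$ if the following holds. There is a fixed list of independent experiments with $N$ readings in total, and a function of these readings, that is within $\varepsilon$ of $f(\G)$ with probability at least $1-\varepsilon$, for every $\G\in\mathcal C$ and every node $o$. We call $f$ \emph{uniformly identifiable} on $\mathcal C$ if this is possible for every $\varepsilon>0$ with some finite $N$.

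\begin{remark}
Our estimators tolerate a small bias $\eta$ that does not depend on the graph. By Lemma~\ref{lem:phase}, a reading at $t=\infty$ can therefore be replaced by a reading at any time after $\lambda_2^{-1}\log(8\sqrt n)\log_2(8\rho/\eta)$. In case (O) the signal does not decay, and the noise corresponds to a fixed absolute precision of the sensor. In case (E) it corresponds to a fixed relative precision on a decaying signal. \hfill$\diamond$
\end{remark}

\subsection{What can one node reveal about the graph?}

Fix $\Delta\ge2$ and $\kappa>0$. Let $\mathcal C_\Delta$ be the class of networks in which every edge has weight $\kappa$ and every vertex has at most $\Delta$ neighbors. For a connected graph $H$, let $\inj(H,\G)$ be the number of injective edge-preserving maps from $H$ to $\G$, divided by $n$. Define $\ind(H,\G)$ in the same way, with maps that also preserve non-edges.

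Two sequences $\G_m,\G'_m$ in $\mathcal C_\Delta$ are \emph{locally equivalent} if $\inj(H,\G_m)-\inj(H,\G'_m)\to0$ for every connected $H$. Equivalently, for every $r$, the laws of the ball of radius $r$ around a uniformly random vertex of $\G_m$ and of $\G'_m$ have a total variation distance that tends to zero \cite{Lovasz}. A bounded real parameter $f$ is \emph{local} on a class if $f(\G_m)-f(\G'_m)\to0$ for all locally equivalent sequences in that class. This is continuity in the sense of Benjamini and Schramm \cite{BS}.

Local parameters are those that can be estimated from a bounded number of random balls of bounded radius \cite{Elek,Lovasz}. Examples are the fraction of vertices of a given degree, the mean clustering coefficient, $\frac1n\tr\varphi(L)$ for continuous $\varphi$, and the logarithm of the number of spanning trees divided by $n$ \cite{Lyons}.

\begin{theorem}\label{th:main}
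Consider units of type (E) or (O).
\begin{itemize}
\item[(a)] If $d\ge1$, every local parameter on a class $\mathcal C\subseteq\mathcal C_\Delta$ is uniformly identifiable on $\mathcal C$, using only readings of the asymptotic phase.
\item[(b)] If $d\ge1$ and $g>0$, a bounded parameter is uniformly identifiable on $\{\G\in\mathcal C_\Delta:\lambda_2\ge g\}$ if and only if it is local on this class.
\item[(c)] If $d=0$, a parameter that is local and uniformly identifiable on $\mathcal C_\Delta$ converges to a constant as $n\to\infty$.
\end{itemize}
\end{theorem}

The proof also gives an exact statement, which covers cospectral graphs and graphs with symmetries.

\begin{corollary}\label{cor:shape}
Let $d\ge1$. If two networks whose edges all have weight $\kappa$ have the same mean response for every $\nu$, then they are isomorphic.
\end{corollary}

\begin{theorem}\label{th:spec}
Consider units of type (E) or (O) with $d\ge1$, and the class of all weighted networks with $\max_i\sum_jW_{ij}\le\Delta$. There is a constant $C$ such that, for $0<\varepsilon<1/C$:
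\begin{itemize}
\item[(a)] at most $(j!/\varepsilon)^C$ readings estimate $\mathcal M_j(L)$ within $\varepsilon$;
\item[(b)] at most $\exp(C\varepsilon^{-1}\log\varepsilon^{-1})$ readings estimate the spectral density within $\varepsilon$ in the Wasserstein-1 distance;
\item[(c)] if $\Delta\ge3$, the task in (b) requires at least $\exp(1/(C\varepsilon))$ readings.
\end{itemize}
\end{theorem}

Throughout, constants may depend on the units, $\gamma$, the noise variance, $\Delta$ and $\kappa$. They do not depend on the network.

\section{Spectral identification from the asymptotic phase}\label{sec:spec}

\subsection{Estimates that are uniform in the graph}

Since $h$ is odd and $h'(0)=1$, we have
\begin{equation}\label{B}
\Gamma(z,z')=(z'-z)+(z'-z)^2B(z,z'),\qquad B(z,z)=\tfrac12q(z),\qquad q=\gamma''/\gamma'=F'(\gamma).
\end{equation}
There are $r_0,b>0$ such that $B$ is holomorphic and $|B|\le b$ whenever $z$ and $z'$ lie within $r_0$ of a common real $t\ge0$. This follows from periodicity in case (O), and from the formula for $\gamma$ in case (E). Set $\rho=\min(r_0/2,1/(32b))$ and $D=\{\theta\in\mathbb C^n:\|\theta\|<\rho\}$. The next proof uses the standard small-data estimate for equations with a quadratic gradient term (compare \cite{Tevzadze}).

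\begin{lemma}\label{lem:phase}
Let $\tau$ be such that $\|e^{-\tau L}v\|\le\|v\|/8$ whenever $\av{v}=0$, for instance $\tau=\lambda_2^{-1}\log(8\sqrt n)$. For every initial condition $\theta\in D$, the solution of \eqref{phase} exists for all $t\ge0$ and satisfies $\|u(t)\|\le\|\theta\|$. There is a holomorphic function $\Theta$ on $D$ such that
\begin{align}
\|u(t)-\Theta(\theta)\one\|&\le4\cdot2^{-t/\tau}\,\|\theta-\av{\theta}\one\|,\label{conv}\\
|\Theta(\theta)-\av{u(t)}|&\le2b\,e^{-\lambda_2t}\,\|\theta\|^2.\label{mean}
\end{align}
The derivative of $\Theta$ along the vector field \eqref{phase} equals $1$.
\end{lemma}

\begin{proof}
As long as $\|u\|<2\rho$, we have $\dot u=-Lu+Q$, where
\[
Q_i=\sum_jW_{ij}(u_j-u_i)^2B(t+u_i,t+u_j),\qquad |Q_i|\le bE_i,\qquad E_i=\sum_jW_{ij}|u_j-u_i|^2 .
\]
Let $v=u-a\one$, for a constant $a$ with $|a|\le\rho$. Entrywise,
\begin{equation}\label{energy}
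(\partial_t+L)|v|^2=2\Re(\bar vQ)-E\le-E/2 .
\end{equation}
Since $e^{-tL}$ is a stochastic matrix, it follows for $t\ge s$ that
\[
|v(t)|^2+\tfrac12\int_s^te^{-(t-t')L}E(t')\,dt'\le\|v(s)\|^2\one .
\]
Thus $\|v\|$ is nonincreasing. With $a=0$, this gives global existence and $\|u(t)\|\le\|\theta\|$. Duhamel's formula also gives
\[
\|v(t)-e^{-(t-s)L}v(s)\|\le2b\|v(s)\|^2\le\|v(s)\|/8 .
\]
With $a=\av{u(s)}$, we obtain $\|v(s+\tau)\|\le\|v(s)\|/4$. Hence $\omega(s)=\|u(s)-\av{u(s)}\one\|$ satisfies $\omega(s+\tau)\le\omega(s)/2$, and after time $s$ all lags stay within $\omega(s)$ of $\av{u(s)}$. This proves convergence and \eqref{conv}. The limit is uniform on $D$, and therefore holomorphic.

Let $\mathcal V=\av{|u-\av{u}\one|^2}$. Averaging \eqref{energy} at time $t$, with $a=\av{u(t)}$, gives $\dot{\mathcal V}\le-\av{E}/2\le-\lambda_2\mathcal V$. Since $\av{Lu}=0$, we get $|\Theta-\av{u(t)}|\le b\int_t^\infty\av{E}\le2b\mathcal V(t)$, which yields \eqref{mean}. Finally, $\Theta(\theta(t))=\Theta(\theta(0))+t$ for small $t\ge0$, because \eqref{phase} is autonomous.
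\end{proof}

\subsection{A trace formula}

\begin{proposition}\label{prop:trace}
For $|s|\le\rho/4$ and $0<\sigma\le\rho/4$, let $\nu_{s,\sigma}$ be the uniform law on $\{s-\sigma,s+\sigma\}$. Uniformly over all weighted networks,
\[
R_\G(\nu_{s,\sigma})=s+\sigma^2S_\G(s)+O(\sigma^4),
\]
where
\[
S_\G(s)=\frac1n\sum_i\varphi_{\lambda_i}(s),\qquad \varphi_\lambda(s)=\int_0^\infty q(s+t)\,\lambda e^{-2\lambda t}\,dt .
\]
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}^n$. The function $\sigma\mapsto\E\,\Theta(s\one+\sigma\xi)$ is even, holomorphic and bounded by $\rho$ for $|\sigma|<3\rho/4$. It equals $s$ at $0$. By Cauchy's estimates, it remains to find the coefficient of $\sigma^2$ for a fixed graph.

We have $\Theta=s+\sigma\av{\xi}+\int_0^\infty\av{Q}\,dt$. For fixed $t$, $u(t)=s\one+\sigma e^{-tL}\xi+O(\sigma^2)$, so that
\[
\sigma^{-2}\av{Q}\longrightarrow q(s+t)\,\tfrac1n\,\xi^TLe^{-2tL}\xi\qquad(\sigma\to0).
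\]
The convergence is dominated, by \eqref{conv}. Taking the expectation gives the trace.
\end{proof}

\begin{example}[Cubic units]
For the units $F(x)=-x/2+x^3$ used in \cite{MH}, we have $\gamma(t)^{-2}=2+x_0^{-2}e^t$, and
\[
S_\G(s)=-\frac{n-1}{4n}-\frac32\sum_{m\ge1}(-2x_0^2e^{-s})^m\,\frac1n\tr\big(L(2L+mI)^{-1}\big).
\]
Each coefficient is a resolvent trace of the whole graph. \hfill$\diamond$
\end{example}

\begin{example}[Active rotators]
Let $F(x)=\omega+a\cos x$ with $\omega>a>0$ \cite{SK}, and set $\Omega=\sqrt{\omega^2-a^2}$ and $r=(\omega-\Omega)/a$. With $\gamma(0)=0$ we have $\gamma'(t)=\Omega^2/(\omega-a\cos\Omega t)$, and
\[
S_\G(s)=-2\Omega\,\Im\sum_{m\ge1}r^me^{\ii m\Omega s}\,\frac1n\tr\big(L(2L-\ii m\Omega I)^{-1}\big).
\]
The harmonics sample the resolvent on the imaginary axis. They vanish for Kuramoto oscillators ($a\to0$). \hfill$\diamond$
\end{example}

\subsection{Blow-up in complex time}

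Every non-affine unit escapes to infinity in finite complex time. This is the only way in which we use the nonlinearity. Let $d\ge1$ and $\alpha=1/d$. Write $\zeta=1/x$ in case (E) and $\zeta=e^{-\ii x}$ in case (O).

\begin{lemma}\label{lem:blow}
There are $t_*\in\mathbb C$, $\delta>0$ and a path $\Pi$ from $0$ to $t_*+\delta$ along which $\gamma$ continues analytically, with $\gamma'\ne0$. At the end of $\Pi$, in the variable $z=t-t_*$, the continuation is given by $\zeta=z^\alpha\phi(z^\alpha)$, where $\phi$ is holomorphic near $0$ and $\phi(0)\ne0$. One can take $\delta$ arbitrarily small.
\end{lemma}

\begin{proof}
Near $\zeta=0$, the form $dx/F(x)$ equals $\zeta^{d-1}d\zeta$ times a nonvanishing holomorphic function. Its primitive that vanishes at $0$ is thus $w(\zeta)^d$, where $w$ is a local coordinate. Write its inverse as $\zeta=w\phi(w)$. Join $\gamma(0)$ to a point at which $w=\delta^\alpha$, by a path in the $x$-plane that avoids the zeros of $F$. Integrating $dt=dx/F(x)$ along this path gives $\Pi$ and defines $t_*$. Prolonging $\Pi$ along the positive $z$-axis decreases $\delta$.
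\end{proof}

We take $\delta$ so small that this formula holds, with $\gamma'\ne0$, on all branches for $0<|z|\le2\delta$. Substitution then gives two facts. First, $z\,q(t_*+z)$ is a holomorphic function of $z^\alpha$. Its value at $0$ is $-q_0$, with $q_0=1+\alpha$ in case (E) and $q_0=1$ in case (O). Second, as $\eta\downarrow0$,
\begin{equation}\label{scale}
\eta^{-1}\Gamma(t_*+\eta y,t_*+\eta y')\longrightarrow\Gamma_0(y,y')=y\,(g_+\beta+g_0-g_-\beta^{-1}),\qquad\beta=(y'/y)^\alpha .
\end{equation}
The convergence is locally uniform for $y,y'$ on the Riemann surface of the logarithm. Here $(g_+,g_0,g_-)$ equals $(0,d,d)$ in case (E) and $(d/2,0,d/2)$ in case (O).

\begin{proof}[Proof of Theorem~\ref{th:spec}(a) and (b)]
The kernel $\varphi_\lambda$ solves $\varphi'=2\lambda\varphi-\lambda q$ and is bounded near $0$, uniformly in $\lambda\in[0,2\Delta]$. Hence $S_\G$ continues along $\Pi$, and then $d$ times around the circle $|z|=\delta$, with bounds that do not depend on $\G$. These $d$ turns restore $q$. By variation of constants and the residue theorem in the variable $z^\alpha$, they change $\varphi_\lambda(t_*+z)$ by
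\[
-\lambda e^{2\lambda z}\oint q(t_*+z')e^{-2\lambda z'}dz'=2\pi\ii\,d\,q_0\,\lambda e^{2\lambda z}.
\]
The change in $S_\G$ is therefore a fixed nonzero multiple of $Z_\G(z)=\frac1n\tr(Le^{2zL})$.

Suppose that two networks in the class satisfy $|S_\G-S_{\G'}|\le\eta$ on $[-\rho/4,\rho/4]$. The two-constants theorem, applied along a fixed chain of discs, gives $|Z_\G-Z_{\G'}|\le C\eta^{1/C}$ on a disc around $\delta$. The entire functions $Z_\G$ are uniformly bounded on compact sets, so a bound of the same form holds on the unit disc. By Cauchy's estimates,
\begin{equation}\label{holder}
|\mathcal M_j(L)-\mathcal M_j(L')|\le C\,j!\,\eta^{1/C}\qquad(j\ge1).
\end{equation}

Now take $\sigma^2$ of order $\eta$, and a grid of $O(1/\eta)$ values of $s$. At each of them, estimate $R_\G(\nu_{s,\sigma})$ within $O(\eta^2)$ by averaging readings from independent experiments. By Chebyshev's inequality, $O(\eta^{-6}\varepsilon^{-1})$ readings achieve this with probability at least $1-\varepsilon$. Select any network $\G'$ in the class that is consistent with the estimates. The functions $S_\G$ are uniformly Lipschitz, so Proposition~\ref{prop:trace} gives $|S_\G-S_{\G'}|=O(\eta)$. Then \eqref{holder} proves (a).

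For (b) we use the moment method, as in \cite{KV}. By Jackson's theorem, a $1$-Lipschitz function on $[0,2\Delta]$ that vanishes at $0$ is within $C/J$ of a polynomial of degree $J$. This polynomial is bounded on the interval, so its coefficients are at most $C^J$. The Wasserstein distance between the two spectral densities is thus at most $C/J+C^JJ!\,\eta^{1/C}$. It remains to take $J$ of order $1/\varepsilon$ and $\log(1/\eta)$ of order $J\log J$.
\end{proof}

\section{Identification of all local parameters}\label{sec:local}

The second-order response depends only on the spectrum. We now extract all subgraph densities from the full response. In this section $d\ge1$, and all networks belong to $\mathcal C_\Delta$.

\subsection{Monodromy of the mean response}

Let $\mathcal N$ be the countable set of laws on $(-\rho,\rho)$ with finitely many atoms, whose positions and masses are rational. A function $f:\mathcal C_\Delta\to\mathbb C$ is \emph{determined} if $f(\G_m)-f(\G'_m)\to0$ whenever $R_{\G_m}(\nu)-R_{\G'_m}(\nu)\to0$ for all $\nu\in\mathcal N$. Determined functions form a vector space that is closed under uniform limits.

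Fix $k\ge1$ and a rational $p\in(0,1/k)$. Give the vertices independent colors $\chi(i)\in\{0,\dots,k\}$, where each nonzero color has probability $p$. For $a\in\mathbb C^{k+1}$, let $a_\chi=(a_{\chi(i)})_i\in\mathbb C^n$. The function $R_\G(a)=\E\,\Theta(a_\chi)$ is holomorphic and bounded by $\rho$ for $\|a\|<\rho$. At real rational points it is the response to a law in $\mathcal N$. We will use the following principle.

\begin{itemize}
\item[(P)] Suppose that $R_\G$ continues analytically along a finite chain of polydiscs, and that the chain and a bound on the continuation do not depend on $\G$. Then every value of the continuation is determined.
\end{itemize}
Indeed, for sequences as in the definition, the differences $R_{\G_m}-R_{\G'_m}$ form a normal family along the chain. Every limit vanishes at the real rational points of the first polydisc, and hence everywhere.

Choose $y^0\in\mathbb C^{k+1}$ in the open set defined by
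\begin{equation}\label{y0}
|y^0_c-1|<1/8,\qquad\arg y^0_0<\dots<\arg y^0_k .
\end{equation}
Let $\ell_c$ be the loop that goes straight from $0$ towards $-y^0_c$, turns once counterclockwise around this point on a small circle, and returns. A product of the loops $\ell_c^{\pm1}$ is \emph{admissible} if $d=1$, or if its winding number around each $-y^0_c$ is zero. Choose $r\in(0,1/8)$ such that the loops $\ell_c$ stay at a distance greater than $4r$ from all the points $-y^0_{c'}$. On the ball $\|y-y^0_\chi\|<r$, define the vector field
\[
V_\ell=\sum_{i,j}W_{ij}\Big(\int_\ell\Gamma_0(y_i+t,y_j+t)\,dt\Big)\partial_i,\qquad\partial_i=\partial/\partial y_i,
\]
where the integrand starts on its principal branch.

\begin{lemma}\label{lem:mono}
For admissible loops $\ell^1,\dots,\ell^m$, the function
$\G\mapsto\E\big[(V_{\ell^m}\cdots V_{\ell^1}\av{y})(y^0_\chi)\big]$
is determined.
\end{lemma}

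\begin{proof}
We solve \eqref{phase} along paths in complex time, continuing $\Gamma$ along the solution. All estimates are uniform in $\G$ and $\chi$.

\emph{1. Return from the singularity.} Let $\eta>0$ be small and $\|y-\one\|<1/4$. Start from $\theta=t_*\one+\eta y$. Follow the flow for the real time $\delta-\eta$, and then along the increments of $\Pi$ traversed backwards. Call this the \emph{return path}. For $y=\one$ the solution is synchronous and ends at $0$. Let $u$ be the deviation from this synchronous solution, so that $u(0)=\eta(y-\one)$ and $\dot u=-Lu+Q$.

By \eqref{scale} and Cauchy's estimates, $|B|\le C/s$ when both arguments lie within $s/2$ of $t_*+s$, for $0<s\le\delta$. On the real segment, and as long as $\|u\|\le\eta/2$, we therefore have
\[
\|Q\|\le C\|u\|^2/(t+\eta)\le C\|u\| .
\]
If $\delta$ was chosen small enough in terms of $\Delta$ and $\kappa$, Gronwall's inequality gives $\|u\|<\eta/2$ on the whole segment. Since $\av{Lu}=0$, the average $\av{u}$ changes there by $O(\eta^2\log\eta^{-1})$. On the remaining fixed path $B$ is bounded, so $u=O(\eta)$ and $\av{u}$ changes by $O(\eta^2)$. The endpoint $\theta_{\rm end}$ lies in $D$, and \eqref{mean} at $t=0$ gives
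\begin{equation}\label{Psi}
\Psi_\eta(y):=1+\eta^{-1}\Theta(\theta_{\rm end})=\av{y}+O(\eta\log\eta^{-1}).
\end{equation}
The function $\Psi_\eta$ is holomorphic.

\emph{2. Loops near the singularity.} Write $\theta=t_*\one+\eta y$ and rescale time by $\eta$. By \eqref{scale}, the dynamics becomes
\[
\dot y_i=1+\eta\sum_jW_{ij}\big(\Gamma_0(y_i,y_j)+o(1)\big).
\]
Along an admissible loop $\ell$, the solution is $y+t\one+O(\eta)$, and $\Gamma$ returns to its initial branch. The flow along $\ell$ is thus a holomorphic map $M_\ell(y)=y+\eta V_\ell(y)+o(\eta)$. Put
\[
f_0=\Psi_\eta,\qquad f_j=\eta^{-1}(f_{j-1}\circ M_{\ell^j}-f_{j-1}).
\]
Cauchy's estimates on complex lines bound first and second directional derivatives in the norm $\|\cdot\|$, with constants independent of $n$. Starting from \eqref{Psi}, and shrinking the ball at each step, we obtain by induction
\begin{equation}\label{fm}
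f_m(y^0_\chi)\longrightarrow(V_{\ell^m}\cdots V_{\ell^1}\av{y})(y^0_\chi)\qquad(\eta\to0).
\end{equation}

\emph{3. Analytic continuation.} For fixed $\eta$, the function $f_m$ is a fixed linear combination of functions $\Psi_\eta\circ M_\ell$, where $\ell$ is a possibly empty product of the given loops. By \eqref{fm}, it suffices to show that $\E\,\Psi_\eta(M_\ell(y^0_\chi))$ is determined for small $\eta$.

Move $a\in\mathbb C^{k+1}$ in three stages. First move it along the diagonal from $0$ to $(t_*+\eta)\one$, following $\Pi$ and then the real segment. Then move it linearly to $t_*\one+\eta y^0$. Finally let $a=t_*\one+\eta(y^0+t\one)$, where $t$ runs backwards along $\ell$. To each position attach a time path: in the first stage, the way back along the diagonal; in the second, the return path; in the third, the rest of $\ell$ scaled by $\eta$, followed by the return path. These time paths vary continuously with the position.

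By Gronwall's inequality and the two previous steps, the solution that starts from $a'_\chi$ and follows the attached path ends in $D$, for all $a'$ in a polydisc around $a$. The radius of this polydisc does not depend on the position, $\G$ or $\chi$. On it, consider the expectation of $\Theta$ at the endpoint, minus the elapsed time. This function of $a'$ is holomorphic and uniformly bounded. It is unchanged by small deformations of the time path, because $\dot\Theta=1$ on $D$. These functions therefore form an analytic continuation of $R_\G$. Its final value is $t_*+\eta\,\E\,\Psi_\eta(M_\ell(y^0_\chi))$, and (P) concludes the proof.
\end{proof}

\subsection{From loops to subgraphs}

\begin{proposition}\label{prop:dens}
For every connected graph $H$, the function $\inj(H,\cdot)$ is determined.
\end{proposition}

\begin{proof}
We may assume that $H$ has an edge.

\emph{Case $d\ge2$.} For colors $c<c'$, consider the Pochhammer loop $\ell_c\ell_{c'}\ell_c^{-1}\ell_{c'}^{-1}$, which is admissible. The integrand $\Gamma_0(y_i+t,y_j+t)$ is singular only at $-y_i$ and $-y_j$. Unless $\{\chi(i),\chi(j)\}=\{c,c'\}$, the loop is contractible in the complement of these points, and the integral vanishes.

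Let $\chi(i)=c$ and $\chi(j)=c'$, with $y$ close to $y^0_\chi$. The term with $g_0$ integrates to zero. Each of the two other terms has reciprocal multipliers $e^{\pm2\pi\ii\alpha}$ at the two singularities, and is integrable there since $\alpha\le1/2$. Collapsing the loop shows that its integral equals $-4\sin^2(\pi\alpha)$ times its integral over the segment from $-y_i$ to $-y_j$. On this segment,
\[
y_i+t=s(y_i-y_j),\qquad y_j+t=-(1-s)(y_i-y_j),\qquad\beta=e^{\ii\pi\alpha}\Big(\frac{1-s}{s}\Big)^\alpha,\qquad0<s<1 .
\]
The branch of $\beta$ is fixed by \eqref{y0}: the argument of $(y_j+t)/(y_i+t)$ stays in $(0,\pi)$ between $0$ and the segment. Up to the factor $-4\kappa\sin^2(\pi\alpha)$, the vector field of the loop is therefore
\begin{equation}\label{edge}
V_{cc'}=\sum_{\substack{i\sim j\\ \chi(i)=c,\ \chi(j)=c'}}(y_i-y_j)^2(A\,\partial_i+A'\partial_j),
\end{equation}
where
\[
A=J_+e^{\ii\pi\alpha}-J_-e^{-\ii\pi\alpha},\qquad A'=J_-e^{\ii\pi\alpha}-J_+e^{-\ii\pi\alpha},\qquad J_\pm=g_\pm\int_0^1s^{1\mp\alpha}(1-s)^{\pm\alpha}ds .
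\]
Both $A$ and $A'$ have imaginary part $(J_++J_-)\sin(\pi\alpha)>0$. Hence $A$, $A'$ and $A+A'$ are nonzero.

Let $H$ have vertices $1,\dots,k$. Its line graph is connected, so there is a sequence $e_1,\dots,e_m$ of edges of $H$ that contains every edge, and in which consecutive edges share exactly one vertex. Expand $V_{e_m}\cdots V_{e_1}\av{y}$ using \eqref{edge}. A term is indexed by a sequence of $m$ oriented edges of $\G$, and it vanishes unless each edge after the first meets an earlier one. There are $O(n)$ such sequences, and each term is $O(1/n)$. A sequence with $v$ distinct vertices has the required colors with probability $0$ or $p^v$. In the second case $v\ge k$, with equality exactly when the sequence is the image of $e_1,\dots,e_m$ under an injective edge-preserving map from $H$ to $\G$. Uniformly in $\G$, we obtain
\begin{equation}\label{count}
p^{-k}\,\E\big[(V_{e_m}\cdots V_{e_1}\av{y})(y^0_\chi)\big]=P_m(y^0)\inj(H,\G)+O(p).
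\end{equation}
Here $P_0=y_1+\dots+y_k$, and $P_j=(y_c-y_{c'})^2(A\partial_c+A'\partial_{c'})P_{j-1}$ if $e_j=cc'$ with $c<c'$.

We claim that $P_m\ne0$. First, $P_1\ne0$ because $A+A'\ne0$. Suppose that $P_j=0$ for some $j\ge2$. Then $P_{j-1}$ is constant in the direction $A\partial_c+A'\partial_{c'}$. It also vanishes on the hyperplane on which the two variables of $e_{j-1}$ are equal. The direction is transverse to this hyperplane, because $e_{j-1}$ and $e_j$ share exactly one vertex. Hence $P_{j-1}=0$, and the claim follows by induction. Choose $y^0$ in \eqref{y0} with $P_m(y^0)\ne0$. Lemma~\ref{lem:mono} and \eqref{count}, with $p\to0$, give the result.

\emph{Case $d=1$.} The loops $\ell_c$ are now admissible. The only pole of $\Gamma_0(y_i+t,y_j+t)$ is at $t=-y_j$, with residue $-g_-(y_i-y_j)^2$. Up to the factor $-2\pi\ii\kappa g_-$, the vector field of $\ell_c$ is
\[
V_c=\sum_{\chi(j)=c}\ \sum_{i\sim j}(y_i-y_j)^2\partial_i .
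\]
For a graph $K$ on $\{0,\dots,k\}$ and $1\le c\le k$, put $V^K_c=\sum_{i\sim_Kc}(y_i-y_c)^2\partial_i$. For a word $w$ in the letters $1,\dots,k$, let $V_w$ and $V^K_w$ be the corresponding products. Call $w$ \emph{full} if it contains every letter.

Let $w$ be full. A nonzero term of $V_w\av{y}$ comes from a summand $y_{i_0}/n$ and a sequence of edges $(i_s,j_s)$. The colors of the $j_s$ are prescribed by $w$, and $i_s\in\{i_0,j_1,\dots,j_{s-1}\}$. As before, $p^{-k}\E[(V_w\av{y})(y^0_\chi)]$ converges uniformly in $\G$ as $p\to0$, and only the terms with exactly one vertex of each nonzero color remain. The limit is a polynomial in $y^0$ of bounded degree. By Lemma~\ref{lem:mono}, its values on the open set \eqref{y0} are determined, and hence so are its coefficients.

The terms in which $i_0$ has a nonzero color do not involve $y^0_0$. In the other terms, the colors identify the vertices with $0,\dots,k$. Differentiating in $y^0_0$, we conclude that the coefficients of
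\[
\sum_{K\text{ connected}}\ind(K,\G)\,\partial_0V^K_wy_0
\]
are determined, for every full $w$. By Lemma~\ref{lem:indep} below, each $\ind(K,\cdot)$ is a linear combination of finitely many of these coefficients. Finally, $\inj(H,\cdot)$ is the sum of $\ind(K,\cdot)$ over the graphs $K\supseteq H$ with the same vertices as $H$.
\end{proof}

\begin{lemma}\label{lem:indep}
The families of polynomials $(\partial_0V^K_wy_0)_{w\text{ full}}$, indexed by the connected graphs $K$ on $\{0,\dots,k\}$, are linearly independent.
\end{lemma}

The proof is in Appendix~\ref{app:indep}.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $f$ be local on $\mathcal C$, let $\varepsilon>0$, and enumerate $\mathcal N$ as $\nu_1,\nu_2,\dots$. There is an integer $J$ such that, for all $\G,\G'\in\mathcal C$,
\[
\max_{j\le J}|R_\G(\nu_j)-R_{\G'}(\nu_j)|\le1/J\quad\Longrightarrow\quad|f(\G)-f(\G')|\le\varepsilon .
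\]
Otherwise, counterexamples for $J=1,2,\dots$ would form two sequences that are locally equivalent by Proposition~\ref{prop:dens}, in contradiction with the locality of $f$.

The readings have a variance that is bounded independently of $\G$. A fixed number of them therefore gives $R_\G(\nu_1),\dots,R_\G(\nu_J)$ within $1/(2J)$, with probability at least $1-\varepsilon$. Return $f(\G')$ for any $\G'\in\mathcal C$ whose responses lie within $1/(2J)$ of these estimates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Choose $\Delta$ so that both networks $\G$ and $\G'$ belong to $\mathcal C_\Delta$. Proposition~\ref{prop:dens}, applied to constant sequences, gives $\inj(\G,\G')=\inj(\G,\G)>0$. Thus $\G$ is isomorphic to a subgraph of $\G'$. The converse holds by symmetry.
\end{proof}

\section{Impossibility results}\label{sec:imposs}

We begin with an exact obstruction, adapted from \cite[Example 2]{Bat}.

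\begin{example}[Linear units]
Measure the root of a complete binary tree of linear units. The sums of the states over the levels of the tree satisfy a closed linear system. This system is unchanged if the leaves are joined by a cycle. The two networks thus produce the same signal for every initial condition, although their mean numbers of neighbors tend to $2$ and $3$. By Theorem~\ref{th:main}(a), any nonlinear polynomial term in $F$ allows one to distinguish them with a bounded number of readings. \hfill$\diamond$
\end{example}

For the general statements we need a locality estimate. Real solutions satisfy $\dot u_i=\sum_jW_{ij}\tilde\Gamma(t,u_i,u_j)$, where $\tilde\Gamma(t,v,v')=\Gamma(t+[v],t+[v'])$ and $[\cdot]$ is the projection onto $[-\rho,\rho]$. The function $\tilde\Gamma$ is bounded and uniformly Lipschitz. The Picard iterates $u^{(r)}$, started from $u^{(0)}(t)=u(0)$, therefore satisfy
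\begin{equation}\label{picard}
\|u(t)-u^{(r)}(t)\|\le(Ct)^{r+1}/(r+1)!\,.
\end{equation}
Moreover, $u_i^{(r)}(t)$ depends only on the ball of radius $r$ around $i$ and on the initial phases in it.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
One direction is part (a). Let $f$ be uniformly identifiable, and let $\G_m,\G'_m$ be locally equivalent sequences with $\lambda_2\ge g$. If one of them is constant along a subsequence, then balls of a large fixed radius show that the other is eventually isomorphic to it along that subsequence. We may thus assume that both sizes tend to infinity.

Fix a list of experiments and readings, and choose the measured nodes uniformly at random. Take $T$ larger than all the finite reading times, and fix $r$. With probability tending to one, we can couple the two measured nodes so that their balls of radius $r$ are isomorphic and carry the same initial phases in each experiment. The lags at finite reading times then differ by at most twice the bound \eqref{picard} at time $T$.

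By \eqref{mean} and \eqref{picard}, $\Theta$ is within $Ce^{-gT}+(CT)^{r+1}/(r+1)!$ of $\av{u^{(r)}(T)}$. For fixed $r$ and $T$, this average has variance $O(1/n)$, because its terms are bounded and are independent at distances greater than $2r$. Its expectation is a fixed linear function of the law of a random ball of radius $r$.

Let $m$, then $r$, and then $T$ tend to infinity. The noiseless readings on the two networks can thus be coupled so that their difference tends to zero in probability. After the Gaussian noise is added, the total variation distance between their laws tends to zero. An estimator that is within $\varepsilon<1/2$ on both networks then forces $\limsup|f(\G_m)-f(\G'_m)|\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $f$ is local.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
If $F$ is affine, then $\av{x}$ solves the equation of an isolated unit, and $\gamma(\Theta)=\av{x(0)}$. As $n\to\infty$, $\Theta$ therefore converges in probability to a constant that depends only on $\nu$.

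Take any two sequences in $\mathcal C_\Delta$ whose sizes tend to infinity. In each graph, subdivide one edge with $\lfloor\sqrt n\rfloor$ new vertices, and measure a middle one. This changes a local parameter $f$ by $o(1)$. For every $r$, the ball of radius $r$ around the measured node is eventually a path. As in the previous proof, the laws of the readings on the two sequences become indistinguishable. If $f$ is uniformly identifiable, the difference between its values on the two sequences tends to zero. Since the sequences were arbitrary, $f$ converges.
\end{proof}

\begin{remark}
Attaching one pendant vertex to each graph in a sequence of cubic expanders preserves a uniform spectral gap, and gives a locally equivalent sequence. The minimum degree is therefore not uniformly identifiable on $\mathcal C_4$. The detection of one added vertex, demonstrated numerically in \cite{MH}, requires a number of readings or a precision that grows with $n$. \hfill$\diamond$
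\end{remark}

Theorem~\ref{th:spec}(c) is proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclu}

For the non-affine scalar units considered here, one sensor at an arbitrary node recovers every statistic that random sampling of neighborhoods recovers, from a number of readings that does not depend on the size of the network. On graphs with a uniform spectral gap, the two kinds of access identify exactly the same bounded parameters. The information is carried by the asymptotic phase, and it disappears when the units are affine.

\paragraph{Perspectives} The estimators rely on analytic continuation and on a search over graphs, and we do not claim that they are computationally efficient. Theorem~\ref{th:main} gives no explicit number of readings, and the constant in Theorem~\ref{th:spec} may be large. The trace formula is a natural starting point for a numerical method. Directed graphs, units with several states, non-identical units and noise in the dynamics are not covered by our proofs.

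\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:indep}}\label{app:indep}

Suppose that $\sum_Ka_K\,\partial_0V^K_wy_0=0$ for all full words $w$, where the sum is over connected graphs. Let $\mathcal K$ be the set of graphs on $\{0,\dots,k\}$ whose edges all lie in the component of $0$.

\paragraph{Extension to all words} For $I\subseteq\{1,\dots,k\}$, let $K_I\in\mathcal K$ keep only the edges of the component of $0$ in the subgraph of $K$ induced on $I\cup\{0\}$. Then $V_w^{K_I}y_0$ equals $V^K_wy_0$ if all letters of $w$ lie in $I$, and it is zero otherwise. Hence $\sum_I(-1)^{k-|I|}V^{K_I}_wy_0$ equals $V^K_wy_0$ for full words, and it is zero for the others. We obtain a relation
\begin{equation}\label{rel}
\sum_{K\in\mathcal K}a'_K\,\partial_0V^K_wy_0=0\qquad\text{for all words }w,
\end{equation}
in which $a'_K=a_K$ for connected $K$.

\paragraph{Reduction to poles} Fix distinct values $y_1,\dots,y_k$. A \emph{schedule} is a sequence $(c_1,t_1),\dots,(c_m,t_m)$ of nonzero colors and small times. Let $Y^K$ be the point reached from $y$ by following $V^K_{c_1}$ for time $t_1$, then $V^K_{c_2}$ for time $t_2$, and so on. Taylor expansion in the times turns \eqref{rel} into $\sum_Ka'_K\,\partial_0Y^K_0=0$.

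The coordinates $Y_1^K,\dots,Y_k^K$ do not depend on $y_0$. During a step $(c,t)$, the coordinate $Y_c$ is constant. If $c$ is adjacent to $0$, then $1/(Y_0-Y_c)$ decreases by $t$; otherwise $Y_0$ is constant. Thus $Y^K_0=T^K(y_0)$ for a M\"obius transformation $T^K$. Derivatives of M\"obius transformations with distinct poles in $\mathbb C\cup\{\infty\}$ are linearly independent, so it suffices to find a schedule for which all the poles are distinct. Equality of two poles is an analytic condition on the times. By concatenating sequences of colors and choosing generic small times, it suffices to treat one pair of graphs.

\paragraph{Distinct graphs have distinct poles} Suppose that $K,K'\in\mathcal K$ give the same pole for every sequence of colors and all sufficiently small times. Write $Y$ and $Y'$ for the points reached. Schedules with one step show that $0$ has the same neighbors in both graphs. If it has none, then $K=K'$.

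Otherwise, fix a schedule. Since the poles agree, $T^{K'}=\Lambda\circ T^K$ with $\Lambda$ affine. Append a step $(c,t)$, where $c$ is a neighbor of $0$. The new poles are $(T^K)^{-1}(Y_c+1/t)$ and $(T^{K'})^{-1}(Y'_c+1/t)$. Hence $\Lambda(Y_c+1/t)=Y'_c+1/t$ for all small $t\neq0$, and $\Lambda$ is the translation by $Y'_c-Y_c$. It follows that $Y'_0-Y'_c=Y_0-Y_c$ for all neighbors $c$ of $0$. The coordinates $Y_0$ and $Y'_0$ therefore have the same velocity during every step, and so they are equal.

Take $y_0$ different from $y_1,\dots,y_k$, and suppose that $Y_i=Y'_i$ for all schedules. Differentiating along an appended step of color $c\ge1$ gives
\[
1_{i\sim_Kc}\,(Y_i-Y_c)^2=1_{i\sim_{K'}c}\,(Y_i-Y'_c)^2 .
\]
Thus $i$ has the same neighbors in both graphs. For these neighbors, $Y_c=Y'_c$ by continuity at time zero, since $y_i\ne y_c$. Induction on the distance from $0$ gives $K=K'$. Hence all the $a'_K$ vanish. \qed

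\subsection{Proof of Theorem~\ref{th:spec}(c)}\label{app:lower}

The pair of graphs follows the construction in \cite{JMSS}. Let $P$ be large, and let $n$ be a multiple of $2P$. Let $\G$ consist of disjoint cycles of length $P$, and $\G'$ of disjoint cycles of length $2P$, with unit weights. In both graphs, add the weight $1/n$ between all pairs of vertices. The weighted degrees are at most $3$, and Lemma~\ref{lem:phase} applies with $\tau=\log8$.

Apart from one eigenvalue, the two spectra are uniformly distributed on the values $3-2\cos(2\pi j/P)$, $0\le j<P$, and $3-2\cos(\pi j/P)$, $0\le j<2P$. In the second list, the values with $j$ odd and $P/3\le j\le2P/3$ carry a mass that is bounded below, and they are at distance at least $1/(CP)$ from the first spectrum. The Wasserstein distance is thus at least $1/(CP)$.

Define $v^{(r)}$ by the same recursion as the Picard iterates $u^{(r)}$, with one change. The term $\frac1n\sum_j\tilde\Gamma(t,v_i,v_j)$ is replaced by the integral of $\tilde\Gamma(t,v_i,\cdot)$ against the common law of the $v_j(t)$. Different cycles are then independent. The law of large numbers and induction on $r$ give $\E|u_i^{(r)}(t)-v_i^{(r)}(t)|\to0$ as $n\to\infty$. If $2r+1<P$, then $v_o^{(r)}(t)$ is the same function of the $2r+1$ nearest initial phases in both graphs. Couple these phases to be equal.

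Take $r=\lfloor P/2\rfloor-2$ and $T=P/C$, with $C$ so large that the bound \eqref{picard} is exponentially small in $P$ for $t\le T$. By \eqref{conv}, $|u_o(t)-u_o(T)|$ is exponentially small in $P$ for $T\le t\le\infty$. Any $N$ prescribed noiseless readings on the two graphs therefore differ by at most $Ce^{-P/C}$ each, with probability tending to one as $n\to\infty$. With the Gaussian noise, the total variation distance between their laws is at most $C\sqrt N e^{-P/C}+o(1)$.

Choose $P$ of order $1/\varepsilon$, such that the two spectral densities are more than $2\varepsilon$ apart. An estimator within $\varepsilon$ requires a total variation distance of at least $1-2\varepsilon$. Hence $N\ge\exp(1/(C\varepsilon))$. \qed

\begin{thebibliography}{99}\small
\bibitem{AS} F. Albertini and E. D. Sontag, For neural networks, function determines form, \emph{Neural Networks} 6 (1993).
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick, Color-coding, \emph{J. ACM} 42 (1995).
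\bibitem{AVHM} R. Anantharaman, R. Vizuete, J. M. Hendrickx and A. Mauroy, Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations, arXiv:2603.03943.
\bibitem{Bat} I. Benjamini, G. Kozma, L. Lov\'asz, D. Romik and G. Tardos, Waiting for a bat to fly by (in polynomial time), arXiv:math/0310435.
\bibitem{BL} I. Benjamini and L. Lov\'asz, Global information from local observation, \emph{FOCS} 2002.
\bibitem{BS} I. Benjamini and O. Schramm, Recurrence of distributional limits of finite planar graphs, \emph{Electron. J. Probab.} 6 (2001).
\bibitem{CKSV} D. Cohen-Steiner, W. Kong, C. Sohler and G. Valiant, Approximating the spectrum of a graph, \emph{KDD} 2018, arXiv:1712.01725.
\bibitem{Elek} G. Elek, Parameter testing with bounded degree graphs of subexponential growth, arXiv:0711.2800.
\bibitem{Fefferman} C. Fefferman, Reconstructing a neural net from its output, \emph{Rev. Mat. Iberoamericana} 10 (1994).
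\bibitem{GM} M. Gulina and A. Mauroy, Spectral identification of networks with generalized diffusive coupling, \emph{IFAC-PapersOnLine} 55 (2022).
\bibitem{JMSS} Y. Jin, C. Musco, A. Sidford and A. V. Singh, Moments, random walks, and limits for spectrum approximation, \emph{COLT} 2023.
\bibitem{Joly} R. Joly, Observation and inverse problems in coupled cell networks, arXiv:1103.1720.
\bibitem{KV} W. Kong and G. Valiant, Spectrum estimation from samples, \emph{Ann. Statist.} 45 (2017).
\bibitem{Kori} H. Kori, Y. Kawamura, H. Nakao, K. Arai and Y. Kuramoto, Collective dynamical response of coupled oscillators with any network structure, arXiv:0812.0118.
\bibitem{Lovasz} L. Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.
\bibitem{Lyons} R. Lyons, Asymptotic enumeration of spanning trees, \emph{Combin. Probab. Comput.} 14 (2005).
\bibitem{MH} A. Mauroy and J. Hendrickx, Spectral identification of networks using sparse measurements, \emph{SIAM J. Appl. Dyn. Syst.} 16 (2017), arXiv:1601.04364.
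\bibitem{SK} S. Shinomoto and Y. Kuramoto, Phase transitions in active rotator systems, \emph{Prog. Theor. Phys.} 75 (1986).
\bibitem{Tevzadze} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, \emph{Stochastic Process. Appl.} 118 (2008).
\bibitem{Timme} M. Timme and J. Casadiego, Revealing networks from dynamics: an introduction, arXiv:1408.2963.
\bibitem{TB} R. T\"onjes and B. Blasius, Perturbation analysis of complete synchronization in networks of phase oscillators, \emph{Phys. Rev. E} 80 (2009), arXiv:0908.3365.
\bibitem{Vanelli} M. Vanelli and J. M. Hendrickx, Local identifiability of networks with nonlinear node dynamics, arXiv:2412.08472.
\bibitem{VH} R. Vizuete and J. M. Hendrickx, Nonlinear network identifiability with full excitations, arXiv:2405.07636.
\end{thebibliography}

\end{document}
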